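# Sampling from a DPP without looking at all pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) select a diverse subset of $n$ items on the basis of their pairwise similarities. Calandriello, Dereziński and Valko showed that a sampler can ignore most of the items when the subset is small. For large subsets, their method and its successors compute quadratically many similarities and then pay for dense linear algebra. We break this quadratic barrier for the Gaussian kernel. Given arbitrary points in $\mathbb R^d$ with kernel matrix $K$, and a rescaling $\alpha\le1$, we sample from $\mathrm{DPP}(\alpha K)$ to total variation error $\epsilon$ in time $\tilde O(d^2(\alpha n)^{1.99}/\epsilon^2)$. Nothing is assumed about the bandwidth, the separation of the points or the spectrum. The main obstacle is precision: the approximations of $K$ that are affordable in subquadratic time define DPPs that can be far from the target. We overcome it with a randomly dithered system of equations. Its solution encodes an exact sample from the true distribution, yet with high probability it depends on only a few rows of the approximation error. The result extends to $k$-DPPs, which we sample in time $\tilde O(k^{1.99})\cdot\mathrm{poly}(d/\epsilon)$ whenever $k\le d_{\rm eff}(K)$ and a constant fraction of the trace lies outside the top $2k$ eigenvalues.

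## 1 Introduction

Summarization, recommendation and data selection all call for a subset of items with little redundancy. DPPs are a standard model of such subsets [19]. Given a positive semi-definite (PSD) $n\times n$ matrix $L$, we write $S\sim\mathrm{DPP}(L)$ if $\Pr(S)\propto\det(L_S)$ for $S\subseteq[n]$. The expected size of $S$ is $d_{\rm eff}(L)=\mathrm{tr}(L(I+L)^{-1})$, and conditioning on $|S|=k$ gives the $k$-DPP. We focus on the Gaussian similarity
$$K_{ij}=\exp(-\|x_i-x_j\|^2/2),\qquad x_1,\dots,x_n\in\mathbb R^d,$$
where the bandwidth is absorbed into the points. As in [7], a rescaling $L=\alpha K$ with $\alpha\le1$ controls the size.

**The cost of a large sample.** The classical sampler diagonalizes $L$ [16]. Calandriello, Dereziński and Valko [7] avoid this with a uniform intermediate sample, so that their $\alpha$-DPP algorithm depends on $n$ only through $N=\alpha n$. Anari, Liu and Vuong [3] sample $k$ items in time $\tilde O(nk^{\omega-1})$, where $\omega$ is the exponent of matrix multiplication. They point to $k^\omega$, the cost of evaluating one determinant, as a natural barrier.

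| Method | Time | Guarantee |
|---|---|---|
| Eigendecomposition [16] | $n^3$ | exact |
| $\alpha$-DPP [7] | $\min\{Nk,n\}\,k^6+k^9$ | exact |
| Anari, Liu and Vuong [3] | $nk^{\omega-1}$ | total variation |
| This paper (Gaussian kernel) | $N^{1.99}$ | total variation |

*Table 1: Cost of one sample of (expected) size $k\le N\le n$, omitting logarithms and the dependence on $d$ and $\epsilon$.*

Two obstacles stand in the way of a subquadratic sampler.

1. *Access to entries is not enough.* Compare $L=I$ with the matrix in which items $i$ and $j$ are duplicates. The pair is selected with probability $1/4$ in the first case and $0$ in the second. A sampler for general $L$ with error $1/10$ must therefore read each off-diagonal pair of $I$ with probability at least $1/20$.
2. *Access to coordinates gives only low precision.* High-precision computations with $K$ need quadratic time under the Strong Exponential Time Hypothesis [5]. Low-precision products with $K$ are known for nonnegative vectors [26] and under sparsity assumptions [17]. But low precision does not preserve the distribution: $\mathrm{DPP}(I)$ and $\mathrm{DPP}((1+\eta)I)$ are nearly disjoint once $\eta\gg n^{-1/2}$.

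**Main contribution: subquadratic sampling for arbitrary data.** We show that a coarse approximation of the kernel, together with a few exact rows, is enough to sample from the true distribution.

**Theorem 1.** *For any $x_1,\dots,x_n\in\mathbb R^d$, $\alpha\in[1/n,1]$ and $\epsilon\in(0,1)$, there is an algorithm whose output is within total variation distance $\epsilon$ of $\mathrm{DPP}(\alpha K)$. With $N=\alpha n$, it observes $\tilde O(N)$ items and runs in time*
$$\tilde O\big(d^2N^{2-c}/\epsilon^2\big),\qquad c=\frac{5-2\omega}{14\omega-8}.$$

Here $\omega\in(2,2.5)$ is any exponent for which $t\times t$ matrices can be multiplied in time $O(t^\omega)$. The value $2.372$ [1] gives $c>0.01$, and the recently announced bound of $9/4$ [22] would give any $c<1/47$. For $d=n^{o(1)}$, the sampler is faster than writing down $K$. To our knowledge, no earlier sampler achieves this on arbitrary high-dimensional data.

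The proof has three parts. First, we encode a DPP sample in the solution of a random piecewise linear system, where dithering hides most rows of the approximation error without introducing bias. Second, we show that the ill-conditioning of a DPP sample is concentrated on few items, which can be found and treated exactly. Third, we construct a coarse approximation of $K$ that supports fast products.

**From random size to fixed size.** The reduction of [7] from $k$-DPPs to DPPs makes $\tilde O(\sqrt k)$ calls, which would cancel our savings. We reduce this to $\tilde O(\sqrt{N/k}/\epsilon)$ calls by accepting slightly oversized samples and trimming them at random. When $N=O(k)$, the resulting sampler is faster than writing down the similarities among the $k$ items that it returns. When $N/k$ is large, our fixed-size bound is not subquadratic.

## 2 Sampling from a DPP with a coarse approximation of the kernel

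In this section, $L$ is any PSD matrix with $L_{ii}\le1$.

**Notation.** We write $M_T$ for a principal submatrix and $I_T$ for the diagonal projection onto $T$. Vectors and matrices indexed by a subset are padded with zeros when needed. We count operations on real numbers, including elementary functions, rounding, and uniform or Gaussian draws. The notation $\tilde O$ hides powers of logarithms of all parameters. The integer $\Lambda$ is a sufficiently large multiple of $\log(2nd/\epsilon)$, and "w.h.p." means with failure probability at most $(\epsilon/2nd)^C$ for a large constant $C$.

We use an approximation of $L$ through the following interface.

**Definition 1.** A symmetric matrix $\tilde L$ has *step cost* $\tau\ge1$ if the following can be done in time $m\tau$ for any indices $i_1,\dots,i_m$ given in advance. Starting from $y=0$, step $s$ returns $(\tilde Ly)_{i_s}$ and then adds an adaptively chosen number to $y_{i_s}$.

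A full matrix-vector product takes $2n$ steps.

**Theorem 2.** *Let $q\in[1/(2n),1/2]$, and let $\tilde L$ have step cost $\tau$ and satisfy $\|L-\tilde L\|\le q^7/4$. Then $\mathrm{DPP}(L)$ can be sampled to total variation error $\epsilon$ by reading $\tilde O(qn^2/\epsilon)$ entries of $L$ and spending additional time*
$$\tilde O\big((n\tau/q+qn^2)/\epsilon^2\big).$$

Thus any polynomially small error saves a polynomial factor in the number of entries read, even if that error is far above $n^{-1/2}$.

### 2.1 Background: shrinking an intermediate sample

We use a batched form of reverse iterative sampling [11]. Let $S\sim\mathrm{DPP}(L)$, let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$, and put $T_\delta=S\cup\{i:u_i\le\delta\}$. Then $T_1=[n]$, and $T_\delta=S$ with probability at least $1-\delta n$. Given $T_\delta=T$ and any of the larger sets, Bayes' rule gives
$$\Pr(S)\propto\delta^{|T\setminus S|}\det(L_S),\qquad S\subseteq T.\tag{1}$$
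Hence $T_1,T_{1/2},T_{1/4},\dots$ is a Markov chain. Summing (1) over $S$ gives its transitions:
$$\Pr(T_\lambda=T'\mid T_{2\lambda}=T)=\frac{\lambda^{|T\setminus T'|}\det(A_{T'})}{\det(A+\lambda I)},\qquad A=L_T+\lambda I.\tag{2}$$

We simulate $J=\lceil\log_2(n/\epsilon)\rceil$ transitions. As $\lambda$ decreases, $A$ may become ill-conditioned. We track which items are responsible.

**Definition 2.** Weights $w_i\ge1$ form a *$\nu$-certificate* for $A$ if $A\succeq\mathrm{diag}(w)^{-1}$ and $|\{i:w_i\ge x\}|\le\nu x^{-1/3}$ for all $x\ge1$.

### 2.2 Exact transitions by dithering

Given a certificate for $A$, call the items in $F=\{i:w_i\le q^{-6}\}$ *light* and the others *heavy*. Put
$$E=(L-\tilde L)_F,\qquad B=A-E.$$
So $B$ uses $\tilde L$ on pairs of light items and is exact elsewhere. Since $\|y_F\|^2\le q^{-6}y^\top Ay$ and $\|E\|\le q^7/4$,
$$\tfrac34A\preceq B\preceq\tfrac54A.\tag{3}$$

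Let $r_q:\mathbb R\to\mathbb R$ be the continuous function with $r_q(0)=0$ that has slope $1/q$ on $\mathbb Z+[-q/2,q/2]$ and is flat elsewhere. Its average slope is one. Draw $\theta\in[0,1)^T$ and $\vartheta\in[0,1)^F$ uniformly and independently. Let $f(a)=\sum_if_i(a_i)$, where $f_i$ is convex and piecewise linear with derivative $\mathrm{round}(a_i+\theta_i)-\theta_i$. Consider the system
$$0\in Ba+\lambda\,\partial f(a)+g(a),\qquad g_i(a)=\begin{cases}r_q(\vartheta_i+(Ea)_i)-\vartheta_i,&i\in F,\\0,&i\notin F.\end{cases}\tag{4}$$
Its *lazy version* replaces $(Ea)_i$ by zero outside the set
$$Q=\{i\in F:\mathrm{dist}(\vartheta_i,\mathbb Z)\le2q\sqrt\Lambda\}.$$

**Lemma 1.** *System (4) has a unique solution $a$, and $T'=\{i:a_i+\theta_i\notin\mathbb Z+\frac12\}$ has exactly the distribution (2). The lazy system also has a unique solution, and w.h.p. the two solutions coincide.*

The lazy system needs only the heavy rows of $L$ and the rows in $Q$. This gives the sampler.

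> **Algorithm 1: Dithered DPP sampler**
>
> **Input:** $L$, $\tilde L$, $q$, $\epsilon$
> 1. Set $T=[n]$, $\lambda=1$ and $w=(1,\dots,1)$.
> 2. Repeat $J$ times:
>    - Halve $\lambda$ and double $w$.
>    - Draw $\theta,\vartheta$ and solve the lazy version of (4).
>    - Set $T\leftarrow\{i\in T:a_i+\theta_i\notin\mathbb Z+\frac12\}$.
>    - Replace $w$ by a fresh certificate for $L_T+\lambda I$ (Lemma 4).
> 3. Return $T$.

**Proof sketch.** The map from the solution to $(\theta,\vartheta)$ is a bijection of a torus, so the density of the solution is a Jacobian. This Jacobian is proportional to $\lambda^{|T\setminus T'|}\det((B+\Psi E)_{T'})$, where $\Psi$ is diagonal and records the slopes of $r_q$. A determinant is linear in each row and the slopes average to one, so integration turns $B+\Psi E$ into $A$. On the other hand, $Ea$ is small. Unless $\vartheta_i$ is close to an integer, $(Ea)_i$ is therefore added on a flat piece of $r_q$ and has no effect.

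### 2.3 Controlling the conditioning

A certificate makes the lazy system cheap to solve.

**Lemma 2.** *Given a $\nu$-certificate for $A$, let $\Phi(x)=\frac12x^\top Bx+\sum_i\psi_i(x_i)$, where the $\psi_i:\mathbb R\to\mathbb R$ are convex with constant-time proximal maps. W.h.p., the gap $\Phi(x)-\min\Phi$ can be multiplied by a factor $\xi\le1/2$ in time $\tilde O((\nu\tau/q+q\nu^2)\log(1/\xi))$, using only the heavy rows of $L$.*

The next lemma shows that good certificates exist along the chain, whatever the spectrum of $L$.

**Lemma 3.** *For every $\sigma\in(0,1/2]$ there is a random set $H$ with $\mathbb E|H|\le8n\sqrt\sigma$ such that, w.h.p.,*
$$L_{T_\sigma}\succeq\frac{\sigma^{3/2}}{2\Lambda}\,I_{T_\sigma\setminus H}.$$

For $W\in\{1,2,4,\dots,2^J\}$, put $h_W=\lfloor8(J+1)nW^{-1/3}/\epsilon\rfloor$. Call $A=L_T+\lambda I$ *good* if, for every such $W$, some set $H$ with $|H|\le h_W$ satisfies $A\succeq I_{T\setminus H}/(2\Lambda W)$. We do not know these sets, but we can find substitutes.

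**Lemma 4.** *Suppose that $A$ is good, $\lambda\ge2^{-J}$, and any certificate for $A$ is given. Then $\tilde O(1)$ calls to Lemma 2, with $\log(1/\xi)=\tilde O(1)$, produce w.h.p. a $\nu_0$-certificate for $A$. Here $\nu_0=\tilde O(n/\epsilon)$ does not depend on the given certificate.*

Appendices A and B prove these lemmas and Theorem 2.

## 3 Efficient sampling for the Gaussian kernel

### 3.1 Constructing the approximation

**Lemma 5.** *Let $\gamma=2(\omega-1)/3$ and $\eta\in[1/\mathrm{poly}(2n),1]$. For any points in $\mathbb R^d$, we can w.h.p. construct $\tilde K$ with $\|K-\tilde K\|\le\eta$ and step cost $\tau=\tilde O(d^2(n/\eta)^\gamma)$, in time $O(n\tau)$.*

The construction multiplies in the kernels of the $d$ coordinates one at a time and compresses after each one, as in a tensor train [23]. Each discarded remainder has small norm, so few random Fourier features [25] suffice for its remaining coordinates. The result is a sum of Hadamard products of two low-rank matrices, to which fast matrix multiplication applies. Random features for Hadamard products of kernels also appear in [8], and Valiant [28] used fast multiplication to find correlated pairs in subquadratic time.

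At accuracy $\eta=n^{-1/2}$, Lemma 5 gives no saving. Theorem 2 lets us use it at $\eta\approx n^{-0.07}$.

### 3.2 Looking at fewer items

Next we replace $n$ by $N$. We iterate the uniform intermediate sample of [7], using the Markov chain of [2, 3].

**Lemma 6.** *For $\alpha\le1/4$, sampling from $\mathrm{DPP}(\alpha K)$ to error $\epsilon$ reduces to $O(\log(2N/\epsilon))$ samples from distributions $\mathrm{DPP}(K_U/4)$, where $|U|=\tilde O(N)$ w.h.p.*

### 3.3 Overall time complexity

**Proof of Theorem 1.** By Lemma 6, or directly if $\alpha>1/4$, it suffices to sample on $m=\tilde O(N)$ items with a rescaling of at most one. Apply Theorem 2 and Lemma 5 with $q=m^{-c}/2$ and $\eta=q^7/4$. An entry of $K$ costs $O(d)$, so the time is
$$\tilde O\big(d^2(m^{1+\gamma(1+7c)+c}+m^{2-c})/\epsilon^2\big).$$
The two exponents agree for $c=(1-\gamma)/(2+7\gamma)=(5-2\omega)/(14\omega-8)$. ∎

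**Beyond the Gaussian kernel.** Theorem 1 also holds for a fixed mixture $\int e^{-s\|x-y\|^2}\pi(ds)$, if the probability measure $\pi$ puts polynomially small mass outside $[1/R,R]$ as $R\to\infty$. This includes the Laplace, Matérn and rational quadratic kernels. To see this, discard the tails of $\pi$ and use Gauss quadrature with $O(\Lambda)$ precomputed nodes on each of the $O(\Lambda)$ remaining dyadic intervals. The integrand is analytic and bounded by one for $\mathrm{Re}\,s>0$, so the error is inverse polynomial, uniformly in $x,y$. Then apply Lemma 5 to each node.

## 4 Reduction from k-DPP to DPP via trimming

As in [7], assume $1\le k\le d_{\rm eff}(K)$. Let $\alpha_\star\le1$ solve $d_{\rm eff}(\alpha_\star K)=k$, and now put $N=\alpha_\star n$. The algorithm does not need to know $\alpha_\star$.

**Theorem 3.** *The $k$-DPP of $K$ can be sampled to total variation error $\epsilon$ in time $\tilde O(d^2N^{2-c}(N/k)^{3/2}/\epsilon^5)$.*

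Suppose that a fraction $\rho$ of the trace of $K$ lies outside its top $2k$ eigenvalues. At most $2k$ eigenvalues of $\alpha_\star K$ exceed one, so $k\ge\alpha_\star\rho n/2$, that is, $N\le2k/\rho$. For constant $\rho$, the time is therefore $\tilde O(d^2k^{2-c}/\epsilon^5)$.

The reduction runs the binary search of [7] with a weaker stopping rule, and relies on the following bound. Let $\mu_m$ be the $m$-DPP of $K$, and let $e_m$ be the $m$-th elementary symmetric polynomial of its eigenvalues.

**Lemma 7.** *If $e_{m+1}>0$, deleting a uniformly random item from a sample of $\mu_{m+1}$ gives a distribution within total variation distance $\sqrt{ne_m/e_{m+1}}/(m+1)$ of $\mu_m$.*

## Broader impact

This work is theoretical. The gain in the exponent is small and relies on fast matrix multiplication, and we report no experiments. Unlike $\alpha$-DPP, our final sampler has nonzero total variation error. The result shows that diverse sampling does not require comparing all pairs of items. Through Theorem 2, any improvement in low-precision kernel products in the sense of Definition 1 gives a faster sampler.

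## A Correctness of a transition (Lemma 1)

Sampling through a random optimization problem goes back to [15] and, for determinantal weights, to [13]. Dithering is classical in quantization [14]. Random matrices with unbiased minors were studied in [9].

**Uniqueness.** Let $\mathcal T(a)$ minimize $\frac12x^\top Bx+\lambda f(x)+g(a)^\top x$ over $x$. The solutions of (4) are the fixed points of $\mathcal T$. For $x=\mathcal T(a)$ and $x'=\mathcal T(a')$, monotonicity of $\partial f$ gives
$$\|x-x'\|_B^2\le\|g(a)-g(a')\|\,\|(x-x')_F\|\le\tfrac{q^6}4\|(a-a')_F\|\,\|(x-x')_F\|.$$
Since $\|y_F\|^2\le\frac43q^{-6}\|y\|_B^2$, the map $\mathcal T$ contracts the $B$-norm by a factor of $1/3$. The same holds for the lazy system.

**A bijection of the torus.** Put $s_p(x)=r_p(x)-x$. This function is odd and 1-periodic, with $|s_p|\le1/2$ and $|s_{1/2}|\le1/4$. The formulas
$$a=r_{1/2}(\phi)-\theta,\qquad b=2\phi-r_{1/2}(\phi)-\theta$$
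parametrize the graph $\{(a,b):b\in\partial f(a)\}$ bijectively by $\phi=\theta+(a+b)/2\in\mathbb R^T$. Item $i$ belongs to $T'$ exactly when $\mathrm{dist}(\phi_i,\mathbb Z)<1/4$. With a second unknown $\chi\in\mathbb R^F$, system (4) becomes
$$Aa+\lambda b+s_q(\chi)=0,\qquad\chi-\vartheta-Ea=0.\tag{5}$$

We have shown that $(\theta,\vartheta)$ determines $(\phi,\chi)$, and the argument applies to all real $\theta,\vartheta$. Conversely, since $b=a-2s_{1/2}(\phi)$, equations (5) give
$$a=(A+\lambda I)^{-1}\big(2\lambda s_{1/2}(\phi)-s_q(\chi)\big),\qquad\theta=\phi+s_{1/2}(\phi)-a,\qquad\vartheta=\chi-Ea.\tag{6}$$
So $(\phi,\chi)\mapsto(\theta,\vartheta)$ is a piecewise affine bijection that commutes with integer translations. It descends to a bijection of the torus. As $(\theta,\vartheta)$ is uniform, the density of $(\phi,\chi)$ modulo one is the absolute value of the Jacobian of this map.

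**The Jacobian.** Let $D=I_{T'}$ and $\Psi=\mathrm{diag}(r_q'(\chi))$. The derivatives of (5) with respect to $(\phi,\chi)$ and $(\theta,\vartheta)$ are, respectively,
$$\begin{pmatrix}2AD+2\lambda(I-D)&\Psi-I_F\\-2ED&I_F\end{pmatrix}\qquad\text{and}\qquad-\begin{pmatrix}A+\lambda I&0\\-E&I_F\end{pmatrix},$$
with blocks indexed by $T$ and $F$. Taking a Schur complement, the Jacobian equals
$$2^{|T|}\,\frac{\lambda^{|T\setminus T'|}\det\big((B+\Psi E)_{T'}\big)}{\det(A+\lambda I)}.\tag{7}$$
We have $B+\Psi E=A+(\Psi-I_F)E$ and $|y^\top(\Psi-I_F)Ey|\le\frac14y^\top Ay$. So the symmetric part of $B+\Psi E$ is positive definite, and (7) is positive.

Under the uniform measure on $\chi$, the entries of $\Psi$ are independent with mean one. The determinant in (7) is affine in each of them, so its integral over $\chi$ is $\det(A_{T'})$. The values of $\phi$ that give a fixed $T'$ have volume $2^{-|T|}$. This proves that $T'$ has the distribution (2).

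**Laziness.** The density (7) depends only on $(T',\Psi)$. Given $(T',\Psi)$, the coordinates of $(\phi,\chi)$ are therefore independent and uniform on arcs that are invariant under negation. Hence the coordinates of $2s_{1/2}(\phi)$ and $s_q(\chi)$ are independent, centered and bounded by $1/2$.

By (6), $Ea$ is a linear function of these two vectors, with coefficient matrices satisfying
$$\|\lambda E(A+\lambda I)^{-1}\|\le q^7/4,\qquad\|E(A+\lambda I)^{-1}I_F\|\le q/4.$$
The second bound uses $E=EI_F$ and $A^{-1}\preceq\mathrm{diag}(w)$. By Hoeffding's inequality, $\|Ea\|_\infty\le q\sqrt\Lambda$ with probability at least $1-2ne^{-16\Lambda}$. On this event, for every $i\in F\setminus Q$, the points $\vartheta_i$ and $\vartheta_i+(Ea)_i$ lie on the same flat piece of $r_q$. So $a$ also solves the lazy system. ∎

## B Efficiency of the sampler

We use a standard bound for uniform Nyström approximation (see [4]).

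**Lemma 8.** *Let $M\succeq0$ have order at most $n$ and diagonal at most one. Let $R$ contain each index independently with probability $p$. Then w.h.p.*
$$0\preceq M-M_{:,R}(M_R+I)^{-1}M_{R,:}\preceq(\Lambda/p)I.$$

*Proof.* Write $M=VV^\top$ with $V$ square and rows $v_i$. Put $\Sigma=\sum_iv_iv_i^\top$ and $\hat\Sigma=\sum_{i\in R}v_iv_i^\top$. The matrix in question is $V(I+\hat\Sigma)^{-1}V^\top$. Regard $\hat\Sigma+\Lambda I$ as a sum of independent PSD matrices of norm at most one, and normalize by its mean. The matrix Chernoff bound [27] gives $\hat\Sigma+\Lambda I\succeq\frac12(p\Sigma+\Lambda I)$ with probability at least $1-ne^{-\Lambda/8}$. Then $p\Sigma\preceq\Lambda(I+\hat\Sigma)$, which proves the claim. ∎

### B.1 Proof of Lemma 2 (solving the system)

We use accelerated proximal coordinate descent [24], implemented as in [12].

**Proposition 1** ([12, 24]). *Let $B\succeq0$ with $B_{ii}\le3$, let $p$ be a probability vector, and let $0<\beta\le\min_ip_i$. There is a method whose iterates satisfy, for a minimizer $x^*$ of $\Phi$,*
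$$\mathbb E\,\Phi(x^m)-\Phi(x^*)\le\frac4{((m-1)\beta+2)^2}\Big(\Phi(x^0)-\Phi(x^*)+\frac{3\beta^2}2\sum_i\frac{(x^0_i-x_i^*)^2}{p_i^2}\Big).$$
*It stores its iterate as a linear combination of two vectors $y,z$. Each step draws $i\sim p$ independently, reads $(By)_i$ and $(Bz)_i$, evaluates a proximal map of $\psi_i$, and changes only $y_i$, $z_i$ and $O(1)$ scalars.*

Take $\beta=1/\sum_j\sqrt{w_j}$ and $p_i=\beta\sqrt{w_i}$. By (3),
$$\Phi(x^0)-\Phi(x^*)\ge\tfrac38\sum_i(x_i^0-x_i^*)^2/w_i.$$
So the bracket in Proposition 1 is at most five times the initial gap, and $O(1/\beta)$ steps halve the expected gap. By Markov's inequality, $O(\Lambda+\log(1/\xi))$ restarts suffice. In each run we draw the indices in advance. W.h.p., index $i$ is drawn $\tilde O(\sqrt{w_i})$ times.

It remains to implement the steps. For pairs of light items we use Definition 1. Summing over dyadic ranges of weights, this costs
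$$\tilde O\Big(\tau\sum_{W\le q^{-6}}\nu W^{-1/3}\sqrt W\Big)=\tilde O(\nu\tau/q).$$

For the other pairs, order the items by weight. For each heavy $j$, store $\sum_{i\prec j}B_{ji}y_i$, and likewise for $z$. A step at $i$ reads its own stored sum if $i$ is heavy. It adds the contributions of the heavy items $j\succeq i$ directly, and then updates the stored sums of the heavy items $j\succ i$. There are at most $\nu\max\{w_i,q^{-6}\}^{-1/3}$ such items. The total cost is
$$\tilde O\Big(\sum_W\nu W^{-1/3}\sqrt W\cdot\nu\max\{W,q^{-6}\}^{-1/3}\Big)=\tilde O(q\nu^2),$$
because the terms grow as $W^{1/6}$ up to $W=q^{-6}$ and then decay as $W^{-1/6}$. Loading the initial vector takes one step per item and fits in the same bounds. ∎

### B.2 Proof of Lemma 3 (few items cause ill-conditioning)

Write $L$ as the Gram matrix of vectors $\varphi_i$, and put $\Sigma=\sum_i\varphi_i\varphi_i^\top$. Let $\Pi_T$ be the orthogonal projection onto the span of $\{\varphi_i:i\in T\}$, and let $v(i\mid T)=\|(I-\Pi_T)\varphi_i\|^2\le1$. We need the known identity [21]
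$$\mathbb E[I-\Pi_S]=(I+\Sigma)^{-1}.\tag{8}$$
It holds because $\sum_S\det(L_S)\|(I-\Pi_S)x\|^2=\det(I+\Sigma+xx^\top)-\det(I+\Sigma)$ for every vector $x$.

Let $U=T_{2\sigma}=S\cup X$, where $X$ is independent of $S$ and contains each item with probability $2\sigma$. Define
$$H=\{i\in U:v(i\mid U\setminus i)\le\sqrt\sigma\}.$$

**Size of $H$.** Clearly $|H\setminus S|\le|X|$. Since $\det(L_{S\cup i})=v(i\mid S)\det(L_S)$,
$$\mathbb E|H\cap S|=\mathbb E\sum_{i\notin S}v(i\mid S)\,\mathbf 1\big\{v(i\mid(S\cup X)\setminus i)\le\sqrt\sigma\big\}.$$
The terms with $i\in X$ contribute at most $|X|$. Every other term is at most $\sqrt\sigma+v(i\mid S)-v(i\mid U)$. Thus
$$\mathbb E|H|\le4\sigma n+n\sqrt\sigma+\mathbb E\,\mathrm{tr}(\Sigma\Pi),\qquad\Pi=\Pi_U-\Pi_S.$$

The projection $\Pi$ has rank at most $|X|$ and satisfies $\Pi\preceq I-\Pi_S$. Split $\Sigma=\Sigma_{\rm lo}+\Sigma_{\rm hi}$ at the eigenvalue $\sigma^{-1/2}$. Then $\mathbb E\,\mathrm{tr}(\Sigma_{\rm lo}\Pi)\le\sigma^{-1/2}\,\mathbb E|X|=2n\sqrt\sigma$. By (8) and $\mathrm{tr}\,\Sigma\le n$,
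$$\mathbb E\,\mathrm{tr}(\Sigma_{\rm hi}\Pi)\le\mathrm{tr}\big(\Sigma_{\rm hi}(I+\Sigma)^{-1}\big)\le\mathrm{rank}(\Sigma_{\rm hi})\le n\sqrt\sigma.$$
Hence $\mathbb E|H|\le8n\sqrt\sigma$.

**The spectral bound.** Condition on $U$, which determines $H$. Let $C$ be the Gram matrix of the vectors $(I-\Pi_H)\varphi_i$ for $i\in U\setminus H$. It is invertible, and
$$(C^{-1})_{ii}=1/v(i\mid U\setminus i)\le\sigma^{-1/2}.$$

Consider the transition (2) from $U$ to $T_\sigma$. Given the fate of all other items, the odds of keeping item $i$ are at most $(1+\sigma)/\sigma$. So it is removed with conditional probability at least $\sigma/2$. The removed set can therefore be coupled to contain a set $R\subseteq U\setminus H$ that includes each item independently with probability $\sigma/2$.

Put $G=U\setminus(H\cup R)$. The matrix $(C_G)^{-1}$ is the Schur complement of the block $R$ in $C^{-1}$. A Schur complement is dominated by the corresponding regularized residual, so Lemma 8 applied to $\sqrt\sigma\,C^{-1}$ gives $\|(C_G)^{-1}\|\le2\Lambda\sigma^{-3/2}$ w.h.p. Finally, $T_\sigma\setminus H\subseteq G$. For $y$ supported on $T_\sigma$, we conclude that
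$$y^\top Ly\ge\Big\|(I-\Pi_H)\sum_iy_i\varphi_i\Big\|^2=y_G^\top C_Gy_G\ge\frac{\sigma^{3/2}}{2\Lambda}\|y_{T_\sigma\setminus H}\|^2.\qquad∎$$

### B.3 Proof of Lemma 4 (refreshing the certificate)

The procedure resembles spectral filtering in robust estimation [10]. Let $M=B^{-1}$, which we can apply by Lemma 2. Fix a dyadic $W<2^J$. Since $A$ is good, (3) gives a set $H$ with $|H|\le h_W$ and $\|M_{T\setminus H}\|\le3\Lambda W$.

Let $p=2\lceil\log_2(2n)\rceil$, and start with $G=T$. In each round, estimate the diagonal of $(M_G)^p$ within a factor of two, and delete from $G$ the $h_W$ items with the largest estimates.

The estimates are averages of $((M_G)^{p/2}z)_i^2$ over $O(\Lambda)$ standard Gaussian vectors $z$. The true values are at least $M_{ii}^p\ge3^{-p}$, and $\|M\|\le2^{J+1}$. So solves with $\log(1/\xi)=O(\Lambda^2)$ are accurate enough.

Suppose that $\|M_G\|>48\Lambda W$ at the start of a round. By the power mean inequality,
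$$\frac{\mathrm{tr}(M_G^p)}{\mathrm{tr}(M_G^{p-1})}\ge\Big(\frac{\mathrm{tr}(M_G^p)}{|G|}\Big)^{1/p}\ge\frac{\|M_G\|}2>24\Lambda W.$$
Therefore
$$\sum_{i\in G\setminus H}(M_G^p)_{ii}=\mathrm{tr}\big(M_G^{1/2}I_{G\setminus H}M_G^{1/2}M_G^{p-1}\big)\le3\Lambda W\,\mathrm{tr}(M_G^{p-1})\le\tfrac18\mathrm{tr}(M_G^p).$$
We deleted the $h_W\ge|H|$ largest estimates, so the diagonal mass on the remaining set $G'$ is at most four times this amount. Jensen's inequality in an eigenbasis of $M_{G'}$ now gives
$$\mathrm{tr}(M_{G'}^p)\le\sum_{i\in G'}(M_G^p)_{ii}\le\tfrac12\mathrm{tr}(M_G^p).$$
This trace starts below $n2^{(J+1)p}$, and $\|M_G\|$ never increases. After $O(\Lambda^2)$ rounds we therefore have a set $G_W$ with $\|M_{G_W}\|\le48\Lambda W$. By (3),
$$A\succeq\frac{I_{G_W}}{60\Lambda W},\qquad|T\setminus G_W|=O(\Lambda^2h_W).$$
For $W=2^J$, the same holds with $G_W=T$, because $\lambda\ge2^{-J}$.

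Averaging these $J+1$ inequalities gives $A\succeq\mathrm{diag}(w)^{-1}$ for
$$w_i=60\Lambda(J+1)\min\{W:i\in G_W\}.$$
Only $O(\Lambda^2h_W)$ weights exceed $60\Lambda(J+1)W$. So $w$ is a $\nu_0$-certificate for some $\nu_0=\tilde O(n/\epsilon)$, and we may take $\nu_0\ge n$. ∎

### B.4 Proof of Theorem 2

**All matrices are good.** Consider the exact chain (2), fix $W$, and put $\sigma=W^{-2/3}$. If $\sigma>1/2$, then $h_W\ge n$ and we may take $H=T$. If $\lambda\ge\sigma$, then $\lambda\ge1/W$ and we may take $H=\emptyset$. Otherwise $T_\lambda\subseteq T_\sigma$, so the set $H$ of Lemma 3 works for all such $\lambda$ at once. By Markov's inequality, $|H|>h_W$ with probability at most $\epsilon/(J+1)$. Hence, with probability at least $1-2\epsilon$, all matrices $L_{T_\lambda}+\lambda I$ along the chain are good.

**One iteration.** Initially $w$ is a $\nu_0$-certificate for $L+I$. After halving $\lambda$ and doubling $w$, it is a $2\nu_0$-certificate, and it remains one when items are removed. If the new matrix is good, Lemma 4 restores a $\nu_0$-certificate.

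To solve the lazy system, iterate the contraction $\mathcal T$ of Appendix A from zero, evaluating it by Lemma 2. The proximal map of $f_i$ takes constant time, since $f_i'$ is a regular staircase. Evaluating the lazy $g$ takes one product with $\tilde L$ and the rows of $L$ in $Q$, where $|Q|=\tilde O(qn)$ w.h.p. The iterates and initial gaps are polynomially bounded in $n/\epsilon$, because $B\succeq\frac34\lambda I$. So $\tilde O(1)$ iterations give any inverse polynomial accuracy.

We read $T'$ from $\phi=\theta+(a+b)/2$, where $b=-(Ba+g(a))/\lambda$. This is a $\mathrm{poly}(n/\epsilon)$-Lipschitz function of $a$. Given $T'$, each $\phi_i$ is uniform modulo one on an arc of length $1/2$. W.h.p. it is at inverse polynomial distance from the endpoints, so the approximate solution gives the correct $T'$.

**Conclusion.** By Lemma 1, we can couple Algorithm 1 with the exact chain until a matrix is not good or a w.h.p. event fails. Also, $T_{2^{-J}}=S$ with probability at least $1-\epsilon$. The total error is $O(\epsilon)$, and we rescale $\epsilon$. The time is $\tilde O(\nu_0\tau/q+q\nu_0^2)$. Each iteration reads $O(\nu_0q^2)$ heavy rows and $\tilde O(qn)$ rows in $Q$. If these budgets are exceeded, we stop and return an arbitrary set. ∎

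## C Proofs for the Gaussian kernel

### C.1 Proof of Lemma 5

Let $t=\tilde O((dn/\eta)^{2/3})$ be a sufficiently large integer. If $t\ge n$, take $\tilde K=K$. Otherwise, let $K^{(j)}$ be the Gaussian kernel matrix of coordinate $j$, and let $K^{(>j)}$ be that of coordinates $j+1,\dots,d$. Write $\circ$ for the entrywise product.

**Decomposition.** Start from the all-ones matrix $Z_0$. For $j=1,\dots,d$, put $Y_j=Z_{j-1}\circ K^{(j)}$. Let $Z_j$ be its regularized Nyström approximation from Lemma 8, with $p=t/n$. By induction, $0\preceq Z_j\preceq Y_j$ and all diagonals are at most one. W.h.p., the remainders $\Delta_j=Y_j-Z_j$ have norm at most $\Lambda n/t$. Telescoping gives
$$K=Z_d+\sum_{j=1}^d\Delta_j\circ K^{(>j)}.$$
Each $Z_j$ is stored as $UV^\top$, where $U$ and $V$ have $O(t)$ columns w.h.p. These factors are computed from those of $Z_{j-1}$ in time $O(nt^{\omega-1})$.

**Random features.** Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_t\in\mathbb R^d$. Replace $K^{(>j)}$ by
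$$(\Gamma_j)_{ii'}=\frac1t\sum_{l=1}^t\cos\Big(\sum_{m>j}\zeta_{lm}(x_{im}-x_{i'm})\Big).$$
This matrix has mean $K^{(>j)}$ and a factorization $PP^\top$ with $2t$ columns. Using suffix sums, all these factors take time $O(ndt)$ to compute.

The matrix $\Delta_j\circ\Gamma_j$ is an average of $t$ independent matrices $\mathrm{Re}(D\Delta_jD^*)$, with $D$ diagonal and unitary. Each has norm at most $\|\Delta_j\|$. By the matrix Hoeffding inequality [27], the total error is w.h.p.
$$O\big(d\cdot(\Lambda n/t)\cdot\sqrt{\Lambda/t}\big)\le\eta/2.$$

**One-dimensional factors.** For real $x,y$ and $0<h\le1$, Poisson summation gives
$$h\sqrt{2/\pi}\sum_{z\in h\mathbb Z}e^{-(x-z)^2}e^{-(y-z)^2}=e^{-(x-y)^2/2}\big(1+O(e^{-\pi^2/(2h^2)})\big).$$
Take $h=\Lambda^{-1/2}$ and truncate each factor $e^{-(x-z)^2}$ to $|x-z|\le\sqrt\Lambda$. This approximates $K^{(j)}$ entrywise within $e^{-\Omega(\Lambda)}$ by a sum of rank-one matrices, with each item in the support of $O(\Lambda)$ of them. Substitute these sums for $K^{(j)}$ in
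$$Z_d+\sum_j\big(Z_{j-1}\circ K^{(j)}-Z_j\big)\circ\Gamma_j,$$
and call the result $\tilde K$. The entries of $Z_{j-1}$ and $\Gamma_j$ are bounded by one, so $\|K-\tilde K\|\le\eta$.

**Step cost.** The matrix $\tilde K$ is a sum of blocks $(UV^\top)\circ(PP^\top)$ whose factors have $O(t)$ columns. Each item lies in the support of $\tilde O(d)$ blocks. Let $u_i,v_i,p_i$ be the rows of the factors of one block. Its contribution to $(\tilde Ky)_i$ is $u_i^\top Cp_i$, where $C=\sum_ly_lv_lp_l^\top$.

Split the steps that touch the block into consecutive groups of $t$. At the start of a group, compute $u_i^\top Cp_i$ for its indices, together with the submatrix of the block on those indices. Within the group, account for the new updates through that submatrix, in time $O(t)$ per step. At the end of the group, update $C$. Each group costs $O(t^\omega)$.

If a block receives only $m<t$ steps in total, then only the submatrix is needed, at cost $O(tm^{\omega-1})=O(mt^{\omega-1})$. In all cases the step cost is $\tilde O(dt^{\omega-1})=\tilde O(d^2(n/\eta)^\gamma)$. ∎

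### C.2 Proof of Lemma 6

From a state $S$, form $U$ by adding each item independently with probability $4\alpha$, and draw the next state from $\mathrm{DPP}(K_U/4)$. By (1), $\mathrm{DPP}(\alpha K)$ is stationary.

Consider two states that differ in one item $i$, and add the same items to both. If the resulting sets differ, they are $U$ and $U\cup\{i\}$. The sample from the larger set contains $i$ with probability at most $1/4$. Given that it omits $i$, its law is $\mathrm{DPP}(K_U/4)$. Given that it contains $i$, its other items have law $\mathrm{DPP}(K_U/4-vv^\top)$ for some vector $v$, by the Schur complement formula.

We use the fact that $\mathrm{DPP}(L')$ is stochastically dominated by $\mathrm{DPP}(L)$ whenever $0\preceq L'\preceq L$ [6]. Under a rank-one change, the expected sizes differ by at most one, by interlacing. The next states can thus be coupled at expected Hamming distance at most $2\cdot\frac14=\frac12$.

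The empty set is at expected distance at most $N$ from a stationary state. By path coupling [20], $\lceil\log_2(N/\epsilon)\rceil$ rounds from the empty set give error at most $\epsilon$. W.h.p., these rounds add $\tilde O(N)$ items in total. They can be generated in time $\tilde O(N)$ by drawing geometric gaps. ∎

## D Proofs for the reduction from k-DPP to DPP

### D.1 Proof of Lemma 7

Let $\lambda_l$ be the eigenvalues of $K$. The law $\mu_m$ is a mixture of projection DPPs over sets $\mathcal J$ of $m$ eigenvectors, with weights $\prod_{l\in\mathcal J}\lambda_l/e_m$ [19]. By the Cauchy–Binet formula, deleting a uniformly random item from a projection DPP has the same effect as deleting a uniformly random eigenvector. It therefore suffices to compare the two laws of $\mathcal J$.

Their density ratio is $R/\mathbb ER$, where $R=\sum_{l\notin\mathcal J}\lambda_l$ and $\mathbb ER=(m+1)e_{m+1}/e_m$. The events $\{l\notin\mathcal J\}$ are pairwise negatively correlated, by Newton's inequalities. Also $\lambda_l\Pr(l\notin\mathcal J)\le e_{m+1}/e_m$. Hence
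$$\mathrm{Var}\,R\le\sum_l\lambda_l^2\Pr(l\notin\mathcal J)\le ne_{m+1}/e_m.$$
The total variation distance is at most $\sqrt{\mathrm{Var}\,R}/\mathbb ER$, which gives the claim. ∎

### D.2 Proof of Theorem 3

Let $X$ be the size of a sample from $\mathrm{DPP}(\alpha K)$, and put $P(m)=\Pr(X=m)$. The variable $X$ is a sum of independent Bernoulli variables [16]. It is stochastically increasing in $\alpha$, and $P$ is log-concave. At $\alpha_\star$ its mean is the integer $k$, so $k$ is a median [18].

**Search.** At a trial value $\alpha$, estimate $\Pr(X\ge k)$ and $\Pr(X\le k)$ within $0.05$. This takes $O(\Lambda)$ calls to Theorem 1 with constant accuracy. Stop if both estimates are at least $0.3$. Otherwise one of the probabilities is below $1/2$, which tells us on which side $\alpha_\star$ lies.

Start at $k/n\le\alpha_\star$, double (capping at one) until $\alpha_\star$ is bracketed, and then bisect. All trial values satisfy $\alpha\le2\alpha_\star$, so $\mathrm{Var}\,X\le\mathbb EX\le2k$. Both tail probabilities are $2k$-Lipschitz in $\log\alpha$ on this range. The search therefore stops after $O(\log(2n))$ trials, at a value of $\alpha$ for which both tails are at least $1/4$.

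**Trimming.** Put $j=\lfloor\epsilon k/\sqrt{\alpha n}\rfloor$. Sample until $k\le X\le k+j$, and then delete $X-k$ uniformly random items.

Let $r_m=P(m+1)/P(m)=\alpha e_{m+1}/e_m$. By log-concavity, for $k\le m<k+j$, an accepted sample has size above $m$ with probability at most $\min\{1,r_m\}$. By Lemma 7 and the triangle inequality, the error is at most
$$\sum_{\substack{k\le m<k+j\\r_m>0}}\min\{1,r_m\}\,\frac{\sqrt{\alpha n/r_m}}k\le\frac{j\sqrt{\alpha n}}k\le\epsilon.$$

**Acceptance.** By log-concavity, on the support of $P$ the ratio $P(m)/\Pr(X\ge m)$ is nondecreasing and $P(m)/\Pr(X\le m)$ is nonincreasing. Comparing $k$ with a mode gives $P(k)\ge\frac14\max_mP(m)$. This is $\Omega(1/\sqrt k)$ by Chebyshev's inequality. Using the first monotonicity again,
$$\Pr(k\le X\le k+j)\ge\tfrac14\big(1-(1-P(k))^{j+1}\big)=\Omega\big(\epsilon\sqrt{k/N}\big).$$
So $M=\tilde O(\sqrt{N/k}/\epsilon)$ trials suffice w.h.p. Run each trial by Theorem 1 with accuracy $\epsilon/M$. The total error is $O(\epsilon)$ and the total time is $\tilde O(d^2N^{2-c}M^3/\epsilon^2)$. Rescaling $\epsilon$ completes the proof. ∎
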